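\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A nearly tight lower bound for infeasible interior-point methods in sufficient linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $P_*(\kappa)$ linear complementarity problems, the known iteration bounds grow like $\sqrt n$ for feasible interior-point methods and like $n$ for infeasible ones. We prove that this gap is inherent in following the infeasible central path. For every $\delta>0$ there is a fixed $\kappa$ for which any such method needs $n^{1-\delta}\log(1/\varepsilon)$ iterations, whatever search directions and barrier updates it uses. For $\log^8n\le\kappa\le n$, we show that the worst-case number of line segments needed to follow the path is $\kappa^{3/2}n\log(1/\varepsilon)$, up to a power of $\log n$.
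\end{abstract}

\noindent{\bf keywords}: Linear complementarity problem, infeasible interior-point methods, search directions, lower complexity bounds.\\

\noindent{\bf AMS}: 90C33, 90C51, 90C05.

\section{Introduction}
Feasible interior-point methods (IPMs) for linear optimization (LO) halve the duality gap in $O(\sqrt n)$ iterations. Infeasible IPMs (IIPMs) do not need a feasible starting point, but their bounds are weaker. Zhang \cite{Zhang} obtained $O(n^2)$ and Mizuno \cite{Mizuno} obtained $O(n)$. Roos \cite{Roos} reached $O(n)$ with full-Newton steps and proposed a conjecture that would give $O(\sqrt n)$. Gu and Roos \cite{Gu} disproved the conjecture by an example in which a parameter of the analysis is large. Many other search directions come from Darvay's algebraic equivalent transformation (AET) of the centering equation \cite{Darvay}.Kheirfam \cite{Kheirfam} used the AET of Darvay and Tak\'acs \cite{Takacs} in an IIPM with barrier update $\theta=1/(22n)$, which again gives $O(n)$.

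Much of this theory is developed for the $P_*(\kappa)$ linear complementarity problem (LCP) of Kojima et al.\ \cite{KMNY}, also called the sufficient LCP. Here feasible IPMs halve the gap in $O((1+\kappa)\sqrt n)$ iterations \cite{KMNY}, and Ma, V\'egh and Vladu \cite{MVV} recently added the bound $O(n^{9/8}\sqrt{1+\kappa})$. For IIPMs, Potra and Sheng \cite{Potra} proved $O((1+\kappa)^2n)$. A whole class of AET directions is treated in \cite{Unified}.

Known lower bounds do not explain the factor $n$. For LO, Todd and Ye \cite{Todd} proved a bound of order $n^{1/3}$, and Deza et al.\ \cite{Deza} reached $\sqrt n$ up to logarithmic factors. The exponential bound of Allamigeon et al.\ \cite{ABGJ} needs an exponentially large value of $\log(1/\varepsilon)$.

These works lead us to ask whether a better search direction, or a better analysis, can lower the exponent of $n$ for IIPMs. For sufficient LCPs we show that it cannot. We construct problems on which every method that follows the infeasible central path needs at least
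\[
\kappa^{3/2}\,n^{1-C\kappa^{-1/8}}(\log n)^{-40}\log(1/\varepsilon)
\]
iterations, where $C$ is an absolute constant (Theorem \ref{main}). We also show that $O((1+\kappa)^{3/2}n)$ line segments always suffice to halve the gap, and that the exponent of $n$ is below $1$ if $\kappa<1/4$. Thus $\kappa$ affects the exponent of $n$ as well as the constant. For LO we show that a constant barrier update, as used in \cite{Roos,Kheirfam}, must be $O(1/n)$.

Three ingredients come from earlier work: repeated folding, as in Murty's LCP example \cite{Murty}; the use of many redundant variables to push the path \cite{Deza}; and the counting of line segments \cite{ABGJ}. The new ingredient is a system that amplifies an oscillation at each of about $\log n$ levels, while its $\kappa$ does not depend on the number of levels.

Section 2 recalls the perturbed problems and their central path. Section 3 describes the search directions and algorithms that we cover. Section 4 contains the upper bounds, the construction and the lower bound. Section 5 gives some conclusions.

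\section{Preliminaries}
Products of vectors are componentwise, $e$ is the all-one vector, and $\log$ is the natural logarithm. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider
\[
(LCP)\qquad s=Mx+q,\quad xs=0,\quad x,s\ge0 .
\]
Put $P(x,s)=\sum_i\max\{x_is_i,0\}$. The matrix $M$ is a $P_*(\kappa)$-matrix if
\begin{equation}\label{pstar}
x^Ts+4\kappa P(x,s)\ge0\quad\text{whenever } s=Mx .
\end{equation}
The least such $\kappa\ge0$ is the \emph{handicap} of $M$. It is unchanged if $M$ is replaced by $DMD$ with $D$ positive diagonal. We write $\bar\kappa=1+4\kappa$.

As in \cite{Roos,Kheirfam}, the starting point is $x^0=s^0=\xi e$, and we assume that some solution satisfies
\begin{equation}\label{start}
0\le x^*\le\xi e,\qquad 0\le s^*\le\xi e .
\end{equation}
Analyses for LCPs often assume in addition that
\begin{equation}\label{start2}
\|Me\|_\infty\le1,\qquad \|q\|_\infty\le\xi .
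\end{equation}
Our LCP examples satisfy both assumptions. A pair $x,s\ge0$ is an $\varepsilon$-solution if $\max\{x^Ts,\|s-Mx-q\|\}\le\varepsilon$.

Let $r^0=s^0-Mx^0-q$. For $0<\nu\le1$, the perturbed problem has the constraints
\begin{equation}\label{pert}
s-Mx-q=\nu r^0,\qquad x,s\ge0,
\end{equation}
and we put $\mu=\nu\xi^2$. The point $(1-\nu)(x^*,s^*)+\nu(x^0,s^0)$ is positive and satisfies (\ref{pert}). By \cite{KMNY}, system (\ref{pert}) therefore has a unique solution with $xs=\mu e$, and the Jacobian of these equations is nonsingular. These solutions form a smooth curve $(x(\nu),s(\nu))$, the \emph{infeasible central path}. For $\Gamma\ge1$ we use the neighborhood
\[
\mathcal N(\Gamma)=\{(x,s,\nu):\ 0<\nu\le1,\ (\ref{pert})\text{ holds},\ \Gamma^{-1}\mu e\le xs\le\Gamma\mu e\}.
\]
A \emph{$\Gamma$-path} is a polygonal curve in $\mathcal N(\Gamma)$ that starts at $(x^0,s^0,1)$.

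We will often use the componentwise inequality
\begin{equation}\label{elem}
(x-\bar x)(s-\bar s)\le xs+\bar x\bar s\qquad(x,s,\bar x,\bar s\ge0).
\end{equation}
Applying (\ref{pstar}) and (\ref{elem}) to the difference of two solutions of (\ref{pert}) gives the following standard fact.

\begin{lemma}\label{cross}
If $(x,s)$ and $(\bar x,\bar s)$ satisfy $(\ref{pert})$ with the same $\nu$, then $x^T\bar s+\bar x^Ts\le\bar\kappa(x^Ts+\bar x^T\bar s)$.
\end{lemma}

\section{Search directions}
The directions of full-Newton step IIPMs solve a system of the form
\begin{equation}\label{newton}
\Delta s-M\Delta x=-\theta\nu r^0,\qquad s\Delta x+x\Delta s=\mu vp_v,\qquad v=\sqrt{xs/\mu}.
\end{equation}
The AET determines $p_v$. The classical choice is $v^{-1}-v$, the choice in \cite{Darvay} is $2(e-v)$, and the choice in \cite{Takacs,Kheirfam} is $(v-v^3)/(2v^2-e)$. In the following framework, $p_v$ and $\theta$ may depend in any way on the data and on earlier iterates.

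\begin{center}
\begin{tabular}{l}\hline
{\bf Algorithm 1}: a generic infeasible interior-point algorithm\\ \hline
{\bf Input:} accuracy $\varepsilon>0$, neighborhood parameter $\Gamma\ge1$.\\
$x:=\xi e$; $s:=\xi e$; $\nu:=1$;\\
{\bf while} $(x,s)$ is not an $\varepsilon$-solution {\bf do}\\
\quad choose $\theta\in[0,\frac12]$ and $p_v$ with $vp_v\le\Gamma e$ such that the solution\\
\qquad of (\ref{newton}) satisfies $(x+\Delta x,s+\Delta s,(1-\theta)\nu)\in\mathcal N(\Gamma)$;\\
\quad $(x,s,\nu):=(x+\Delta x,s+\Delta s,(1-\theta)\nu)$;\\
{\bf end}\\ \hline
\end{tabular}
\end{center}

Centering steps and damped steps are included. The proximity condition $\|p_v\|\le1/6$ of \cite{Kheirfam} implies $\|e-v\|\le1/3$, so it is covered by $\Gamma=9/4$.

\begin{lemma}\label{seg}
The segments joining consecutive iterates of Algorithm 1 form a $3\Gamma$-path.
\end{lemma}
\begin{proof}
Let $x_\alpha,s_\alpha,\mu_\alpha$, $0\le\alpha\le1$, interpolate linearly between two consecutive iterates. Then
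\[
x_\alpha s_\alpha=(1-\alpha)^2xs+\alpha(1-\alpha)(x_+s+xs_+)+\alpha^2x_+s_+ .
\]
Since $x_+s+xs_+=2xs+\mu vp_v\le3\Gamma\mu e$, we get $x_\alpha s_\alpha\le3\Gamma\mu_\alpha e$. Since $x_+s+xs_+\ge2\sqrt{xsx_+s_+}$, we get $x_\alpha s_\alpha\ge\mu_+e/\Gamma\ge\mu_\alpha e/(2\Gamma)$.
\end{proof}

Predictor-corrector methods that keep the whole step in $\mathcal N(\Gamma)$ also generate $\Gamma$-paths. It is therefore enough to count the segments of such paths.

\section{Analysis of the algorithm}
After dividing $x,s,q$ by $\xi$, we may assume $\xi=1$, so that $\mu=\nu$. Sections 4.1 and 4.2 give two short complementary results. Sections 4.3--4.6 prove the main theorem.

\subsection{Upper bound for a constant $\theta$}
For the LO problem $\min\{c^Tx:Ax=b,\ x\ge0\}$, the equation in (\ref{pert}) is replaced by $Ax=(1-\nu)b+\nu Ae$ and $A^Ty+s=(1-\nu)c+\nu e$.

\begin{proposition}\label{fixed}
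Let $n\ge3$ and $0<\theta<1$. Suppose that an IIPM multiplies $\nu$ by $1-\theta$ whenever it changes $\nu$. If it generates a $\Gamma$-path to an $\varepsilon$-solution for every $\varepsilon>0$ and every LO problem with $n$ variables satisfying $(\ref{start})$, then $\theta\le96\Gamma^2/(n-2)$.
\end{proposition}
\begin{proof}
Choose $\nu'=(1-\theta)^k\le1/(4\Gamma)$ and put $\bar\nu=(1-\theta/2)\nu'$. Take
\[
A=(1,2,-1,\dots,-1),\qquad b=0,\qquad c=\big(0,\tfrac{\bar\nu}{1-\bar\nu},0,\dots,0\big)^T .
\]
The optimal pair $x^*=0$, $s^*=c$ satisfies (\ref{start}). Consider a point of $\mathcal N(\Gamma)$ with $\nu\le\nu'$. Since $s_1=\nu-y>0$, we have $s_i=\nu+y<2\nu$ and $x_i\ge1/(2\Gamma)$ for $i\ge3$. The equation $Ax=\nu Ae$ gives $x_1+2x_2\ge(n-2)/(4\Gamma)$. Hence $\min\{s_1,s_2\}\le12\Gamma^2\nu'/(n-2)$.

On the other hand, $s_2-2s_1=(\bar\nu-\nu)/(1-\bar\nu)$. So the step from $\nu'$ to $(1-\theta)\nu'$ starts with $s_1\ge\theta\nu'/4$ and ends with $s_2\ge\theta\nu'/2$. At its midpoint $\min\{s_1,s_2\}\ge\theta\nu'/8$, and the claim follows.
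\end{proof}

Thus $\theta=1/(22n)$ in \cite{Kheirfam} has the best possible order among constant updates. From now on the updates are arbitrary.

\subsection{Upper bound for the number of segments}
\begin{proposition}\label{upper}
Let $M$ be a $P_*(\kappa)$-matrix, assume $(\ref{start})$, let $\varepsilon\le1$, and put $T=1+\log(\max\{n,\|r^0\|\}/\varepsilon)$. There is a $2$-path to an $\varepsilon$-solution with $O(\bar\kappa^{3/2}nT)$ segments. For fixed $\kappa<1/4$, there is one with $O(n^{1/(2-\log_2\bar\kappa)}T)$ segments.
\end{proposition}
\begin{proof}
Apply Lemma \ref{cross} to $(x(\nu),s(\nu))$ and $(\bar x,\bar s)=(1-\nu)(x^*,s^*)+\nu(e,e)$. Since $\bar x\bar s\le\nu e$, this gives
\begin{equation}\label{l1}
e^T(x(\nu)+s(\nu))\le2\bar\kappa n,\qquad x(\nu)^Ts^*+s(\nu)^Tx^*\le2\bar\kappa n\nu .
\end{equation}
Differentiating the path equations gives $s'-(e-s^*)=M(x'-(e-x^*))$. Hence
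\[
d_x=\nu x'/x-s(e-x^*),\qquad d_s=\nu s'/s-x(e-s^*)
\]
satisfy the inequality in (\ref{pstar}). Their sum is $p=e-s(e-x^*)-x(e-s^*)$, and $\|p\|\le3\bar\kappa n$ by (\ref{l1}). As in \cite{KMNY}, the bound $4P(d_x,d_s)\le\|p\|^2$ yields $\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|p\|^2$. So $\nu x'/x$ and $\nu s'/s$ have norm at most $5\bar\kappa^{3/2}n$. If $\log\nu$ changes by $1/(20\bar\kappa^{3/2}n)$, then every coordinate changes by a factor of at most $\exp(1/4)$, and the chord lies in $\mathcal N(2)$. This proves the first claim.

Now let $\bar\kappa<2$. We cover a range $[\nu,2\nu]$. For $[a,b]\subseteq[\nu,2\nu]$ put
\[
d(a,b)=x(a)s(b)+x(b)s(a)-2\sqrt{ab}\,e\ge0 .
\]
On the chord, $xs=((1-\alpha)\sqrt a+\alpha\sqrt b)^2e+\alpha(1-\alpha)d(a,b)$. So the chord lies in $\mathcal N(2)$ if $e^Td(a,b)\le\nu$.

Let $m=(a+b)/2$. The product of $x(a)+x(b)-2x(m)$ and $s(a)+s(b)-2s(m)$ is $d(a,b)-2d(a,m)-2d(m,b)+\phi e$, where
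$\phi=(\sqrt a+\sqrt b-2\sqrt m)^2\le(b-a)^4/\nu^3$. By (\ref{pstar}),
\[
2e^T\big(d(a,m)+d(m,b)\big)\le\bar\kappa\big(e^Td(a,b)+n\phi\big).
\]
Let $D_k$ be the sum of $e^Td$ over the $2^k$ equal parts of $[\nu,2\nu]$. Then $D_{k+1}\le(\bar\kappa/2)(D_k+8^{-k}n\nu)$. Lemma \ref{cross} for $(x(\nu),s(\nu))$ and $\frac12(x(2\nu)+x^*,s(2\nu)+s^*)$, together with (\ref{l1}), gives $D_0=O(n\nu)$. Hence $D_k=O((\bar\kappa/2)^kn\nu)$.

Bisect every interval with $e^Td>\nu$ until none is left. The number of bisections is at most $\sum_k\min\{2^k,D_k/\nu\}=O(n^{1/(2-\log_2\bar\kappa)})$.
\end{proof}

\subsection{An oscillating system}
Fix $\gamma\in(0,1/4]$ and an integer $J\ge1$. Put $\Lambda=2/(1-\gamma)\in(2,8/3]$ and $h_k=(\Lambda-1)\Lambda^{-k}$. For $\tau\in\mathbb R$ define
\[
t_0=\tau,\qquad t_k=|t_{k-1}|-h_k,\qquad \mathcal T=\{\tau:|t_J|\le\Lambda^{-J}\}.
\]
Since $\Lambda^{k-1}|t_{k-1}|=1-(1-\Lambda^kt_k)/\Lambda$, downward induction gives
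\begin{equation}\label{tent}
\gamma\le\Lambda^k|t_k|\le1\qquad(\tau\in\mathcal T,\ 0\le k<J).
\end{equation}
It also shows that $\mathcal T$ consists of $2^J$ disjoint closed intervals, half of them in $[-1,0)$, and that $t_J$ maps each of them affinely onto $[-\Lambda^{-J},\Lambda^{-J}]$. We now build a complementarity system that computes $t_J$ and has a small handicap.

A \emph{chain} of length $\ell$ has free variables $V_0,\dots,V_\ell$, one for each \emph{node}. It has a complementary pair $(x_0,s_0)$, called its \emph{port}. For $k=1,\dots,\ell$ it has two complementary pairs $(x_{k1},s_{k1})$ and $(x_{k2},s_{k2})$, called \emph{gate} $k$. Put $X_0=x_0$, $X_k=x_{k1}+x_{k2}$, $Y_k=x_{k1}-x_{k2}$ and $Y_{\ell+1}=0$. The equations of the chain are
\begin{gather}
s_0=V_0-\tau,\qquad s_{k1}=V_k-V_{k-1}+h_k,\qquad s_{k2}=V_k+V_{k-1}+h_k,\label{slack}\\
X_k-Y_{k+1}=c_kV_k+I_k+f_k\qquad(0\le k\le\ell).\label{node}
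\end{gather}
The constants $c_k>0$ and $f_k$ and the coupling terms $I_k$ are specified below. One may think of $V$ as voltage and $x$ as current.

Let $w$ be the least positive integer with
\begin{equation}\label{w}
\frac{24}{\gamma}\sum_{i>w}2^{-i/4}\le\frac12 .
\end{equation}
Then $2^w=O(\gamma^{-4})$ and $\gamma w=O(1)$, so $(w+1)\Lambda^w=O(\gamma^{-5})$.

The \emph{oscillator} has a scalar input $y$ and consists of blocks $j=1,\dots,J$. Block $j$ uses the following numbers, whose dependence on $j$ we suppress:
\begin{gather*}
m=\max\{1,j-w\},\qquad g=\gamma2^j,\qquad \beta_k=(1-\gamma)^j\Lambda^k\quad(0\le k\le m),\\
\lambda=\frac{\beta_m}{j+1-m},\qquad \beta_k=(j+1-k)\lambda\quad(m<k\le j+1).
\end{gather*}
The block has a chain $+$ of length $j$ and a chain $-$ of length $m$. Its output is
\[
z_j=V_m^+-V_m^-+V_j^+ ,
\]
and we put $z_0=-y$. The coefficients in (\ref{node}) are
\begin{center}
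\begin{tabular}{l|c|c}
node & $c_k$ & $I_k$\\ \hline
$0\le k<m$, both chains & $\beta_k$ & $-\beta_{k+1}z_k$\\
$k=m$, chain $-$ & $\beta_m$ & $-gz_j$\\
$k=m$, chain $+$ & $\lambda$ & $gz_j$\\
$m<k\le j$, chain $+$ & $\lambda$ & $0$
\end{tabular}
\end{center}
We take $f_k=\beta_kh_k$ for $k\ge1$. The constants $f_0$ are fixed in the next lemma.

The terms $-\beta_{k+1}z_k$ use earlier blocks to keep the currents bounded. The terms $\pm gz_j$ send opposite currents through the two chains. This produces the positive products that (\ref{pstar}) requires.

\begin{lemma}\label{exact}
The constants $f_0$ can be chosen so that the following holds. Let $\tau\in\mathcal T$ and $y\ge4$, or let $(\tau,y)=(1,0)$. Then the oscillator has a solution with $x,s\ge0$, $xs=0$ and $z_J=t_J$. All its gate variables are at most $3$, and $s_0=0$ at all ports. If $(\tau,y)=(1,0)$, then also $x_0=0$ at all ports.
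\end{lemma}
\begin{proof}
Note that $1\in\mathcal T$. Put $V_k=t_k$ in all chains. Then $z_j=t_j$ for $j\ge1$ and $s_0=0$, and the slacks of gate $k$ are $0$ and $2|t_{k-1}|$. In block $j$ put
\[
X_k=\beta_k|t_{k-1}|+\zeta_k,\qquad Y_k=\mathrm{sign}(t_{k-1})X_k\qquad(k\ge1),
\]
where $\zeta_k=0$ for $k>m$, $\zeta_m=\pm gt_j$ in chain $\pm$, and $\zeta_k=\mathrm{sign}(t_k)\zeta_{k+1}$ for $1\le k<m$. Substituting $|t_{k-1}|=t_k+h_k$ verifies (\ref{node}) for $k\ge1$.

We have $|\zeta_k|\le g\Lambda^{-j}=\gamma\beta_0$. By (\ref{tent}), $\beta_k|t_{k-1}|$ is at most $\Lambda\beta_0$, and it is at least $\gamma\Lambda\beta_0$ if $k\le m$. Hence $0\le X_k\le3\beta_0$. The choice of $Y_k$ puts all of $X_k$ on the pair with zero slack, so the gates are complementary.

Write $Y_1(\tau)$ for the value just defined, and choose $f_0=-Y_1(1)-\beta_0$ in each chain. Equation (\ref{node}) for $k=0$ becomes
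\[
x_0=Y_1(\tau)-Y_1(1)+\beta_0(\tau-1)+\Lambda\beta_0y .
\]
This is zero at $(\tau,y)=(1,0)$, and it is always at least $\beta_0(2y-8)$ for $y\ge0$.
\end{proof}

\subsection{Upper bound for the handicap}
In this subsection $(x,s,V,y)$ is any real solution of the \emph{homogeneous} oscillator equations, that is, of (\ref{slack}) and (\ref{node}) with $\tau,h_k,f_k$ replaced by zero. The two products of gate $k$ then add up to $X_kV_k-Y_kV_{k-1}$. We write $P=P(x,s)$, and $P_j$ for the contribution of block $j$ to $P$.

\begin{lemma}\label{prop}
In a chain of block $j$, let node $r$ satisfy $X_rV_r>16P_j$. Then:
\begin{itemize}
\item[\rm(i)] if $k<r$ and $\sum_{k<i<r}|I_i|\le|X_r|/4$, then $|V_k|\ge|V_r|-4P_j/|X_r|$;
\item[\rm(ii)] $\sum_{0\le i<r}|I_i|>|X_r|/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar X=|X_r|$ and $\bar V=|V_r|$. Suppose that at a node $i\ge1$ the numbers $X_i,V_i$ have the same sign, with $|X_i|\ge\bar X/2$ and $|V_i|\ge\bar V/2$. Let $\pi_i$ be the contribution of gate $i$ to $P_j$. By symmetry we may take $X_i,V_i>0$.

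If $x_{i1}\ge x_{i2}$, then $x_{i1}\ge\bar X/4$. So $s_{i1}\le4\pi_i/\bar X$ and
\[
V_{i-1}\ge V_i-4\pi_i/\bar X>0 .
\]
It follows that $s_{i2}\ge\bar V/2$ and $x_{i2}\le2\pi_i/\bar V$. Since $Y_i=X_i-2x_{i2}$ and $c_{i-1}>0$, equation (\ref{node}) gives
\[
X_{i-1}\ge X_i-4\pi_i/\bar V-|I_{i-1}| .
\]
If $x_{i2}>x_{i1}$, the same two bounds hold for $-V_{i-1}$ and $-X_{i-1}$.

Apply this for $i=r,r-1,\dots$. The terms with $\pi_i$ add up to less than $\bar V/4$ and $\bar X/4$, respectively. So the argument continues as long as the terms $|I_{i-1}|$ add up to at most $\bar X/4$. This proves (i). If (ii) failed, we would reach the port and obtain $x_0s_0=X_0V_0\ge\bar X\bar V/4>P_j$, which is impossible.
\end{proof}

\begin{lemma}\label{block}
For every block $j$,
\[
|z_j|\le\frac{24}{\gamma}\sum_{0\le k<m}2^{k-j}|z_k|+10\sqrt{P_j/g}+4\sqrt{P_j/\lambda}.
\]
\end{lemma}
\begin{proof}
We first show that in chain $+$
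\begin{equation}\label{window}
Y_{m+1}V_m^+\ge-P_j,\qquad |V_j^+|\le|V_m^+|+4\sqrt{P_j/\lambda}.
\end{equation}
Both are trivial if $j=m$, so let $j>m$. The products of gates $m+1,\dots,j$ add up to $\lambda\sum_{k>m}(V_k^+)^2-Y_{m+1}V_m^+$, which gives the first inequality. The second is clear if $\lambda(V_j^+)^2\le16P_j$. Otherwise it follows from Lemma \ref{prop}(i) with $r=j$ and $k=m$, because $X_j=\lambda V_j^+$.

Let $S=\sum_{k<m}\beta_{k+1}|z_k|$. Then $8S/g=(8\Lambda/\gamma)\sum_{k<m}\Lambda^{k-j}|z_k|$, so the lemma holds if $g|z_j|\le8S$. Otherwise we may assume $gz_j>8S$, after changing all signs if necessary.

By Lemma \ref{prop}(ii), both chains satisfy $X_mV_m\le4S|V_m|+16P_j$. By (\ref{node}) and (\ref{window}),
\[
X_m^+V_m^+\ge gz_jV_m^+-P_j,\qquad X_m^-V_m^-\ge-gz_jV_m^- .
\]
Therefore $V_m^+\le34P_j/(gz_j)$ and $-V_m^-\le32P_j/(gz_j)$. Using (\ref{window}) again,
\[
z_j\le V_m^++|V_m^+|-V_m^-+4\sqrt{P_j/\lambda}\le\frac{100P_j}{gz_j}+4\sqrt{P_j/\lambda}.
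\]
This implies $z_j\le10\sqrt{P_j/g}+4\sqrt{P_j/\lambda}$.
\end{proof}

The next lemma is the central estimate. Its constant does not depend on $J$.

\begin{lemma}\label{core}
There is an absolute constant $C_0\ge1$ such that, with $K=C_0\gamma^{-8}$,
\begin{align}
x^Ts&\ge\frac12\sum_{\rm nodes}c_kV_k^2-K(P+y^2),\label{c1}\\
2^Jz_J^2&\le K(P+2^{-J/2}y^2).\label{c2}
\end{align}
\end{lemma}
\begin{proof}
Put $E_j=2^{j/2}|z_j|$, so that $E_0=|y|$. In block $j$ we have $2^j/\lambda\le(w+1)\Lambda^w=O(\gamma^{-5})$. Lemma \ref{block} gives, with $B=O(\gamma^{-5/2})$,
\[
E_j\le\frac{24}\gamma2^{-j/2}|y|+\frac{24}\gamma\sum_{1\le k<j-w}2^{(k-j)/2}E_k+B\sqrt{P_j}.
\]
For $j\ge1$ let $F_j=\max\{0,E_j-(48/\gamma)2^{-j/4}|y|\}$. By (\ref{w}),
\[
F_j\le\frac{24}\gamma\sum_{1\le k<j-w}2^{(k-j)/2}F_k+B\sqrt{P_j}.
\]
The coefficients of this convolution add up to at most $1/2$. Hence $\|F\|\le\frac12\|F\|+B\sqrt P$, and so $\|F\|\le2B\sqrt P$. This proves (\ref{c2}), and also
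\begin{equation}\label{E}
\sum_{j=0}^JE_j^2=O(\gamma^{-5})(P+y^2).
\end{equation}

Summing the products in every chain gives $x^Ts=\sum_{\rm nodes}(c_kV_k^2+I_kV_k)$. At a node $k<m$ of block $j$,
\[
I_kV_k\ge-\tfrac12c_kV_k^2-\tfrac12\Lambda^2(1-\gamma)^{j-k}E_k^2 .
\]
At the two nodes $m$ of block $j$, the terms $I_mV_m$ add up to
\[
gz_j(z_j-V_j^+)\ge-\tfrac12\lambda(V_j^+)^2-\frac{g^2z_j^2}{2\lambda}\ge-\tfrac12\lambda(V_j^+)^2-O(\gamma^{-3})E_j^2 .
\]
Since $\sum_{j>k}(1-\gamma)^{j-k}\le1/\gamma$, inequality (\ref{c1}) follows from (\ref{E}).
\end{proof}

If $x=0$ and $y=0$, then (\ref{c1}) forces $V=0$. Thus the square linear system (\ref{node}) determines $V$, and hence $s$ and $z_J$, as affine functions of $(x,y)$. In the homogeneous system $c_k\ge4^{-J}$ and $\|s\|\le2\|V\|$, so (\ref{c1}) also gives
\begin{equation}\label{size}
\|V\|=O(4^JK)(\|x\|+|y|).
\end{equation}

\subsection{Values for $M$ and $q$}
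From now on $n$ and $\kappa$ exceed a sufficiently large absolute constant, and $\kappa\le n$. We put
\begin{gather*}
\Gamma=\log n,\qquad\gamma=\max\Big\{\Big(\frac{2C_0}\kappa\Big)^{1/8},\frac1{\log n}\Big\},\qquad\rho^2=\max\Big\{1,\frac\kappa{\log^{15}n}\Big\},\\
\Theta=\frac{\rho^2n}{800\Gamma},\qquad n_0=\lceil\log^3n\rceil,\qquad\pi_0=\frac{6n_0\Gamma}\Theta .
\end{gather*}
Let $J$ be the largest integer with $2^{(1+4\gamma)J}\le1/(4K\pi_0)$. We have $\Lambda^2/2\le2^{1+4\gamma}$, and $1/(4K\pi_0)$ lies between a constant multiple of $\rho^2n/\log^{13}n$ and $n^2$. Therefore
\begin{equation}\label{J}
4K\pi_0\le2^J\Lambda^{-2J},\qquad \frac{\rho^2n^{1-8\gamma}}{\log^{14}n}\le2^J\le n^2,\qquad J\ge1 .
\end{equation}
If $\rho>1$, then $\gamma=1/\log n$, and (\ref{J}) gives $2^J\ge\rho^2n/\log^{15}n\ge\rho^4$. Considering $\rho=1$ and $\rho>1$ separately, we obtain
\begin{equation}\label{rho}
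\rho^2\le2^{J/2},\qquad K\rho^2\le\kappa/2 .
\end{equation}
Let $R$ be the integer with $\rho<2^R\le2\rho$, and put $H=\frac12\rho2^{J/2}\Lambda^{-J}$. Let $L$ be an integer with $1\le L\le n/\log^4n$. For $l=1,\dots,L$ put $\nu_l=4^{-l}\nu_0$ and $\sigma_l=\sqrt{\Theta\nu_l}$, where $\nu_0$ is fixed below.

We first define an unscaled problem $s=M_0x+q_0$ with four kinds of parts.
\begin{itemize}
\item The \emph{source} has $n_1$ pairs with equations $s_i=x_i$. Let $u=\rho n_1^{-1/2}\sum_ix_i$, where the sum is over the source.
\item The \emph{splitter} has $L$ pairs with equations $s_l=x_1+\dots+x_l-u+5\sigma_l$. We denote its variable $x_l$ by $y_l$.
\item \emph{Oscillator} $l$, for $l=1,\dots,L$, has pairs such that $(x/\sigma_l,s/\sigma_l)$ satisfies the oscillator equations with $\tau=1$ and $y=y_l/\sigma_l$. The variables $V$ are eliminated.
\item \emph{Amplifier} $l$, for $l=1,\dots,L$, has $R$ pairs. After division by $\sigma_l$ they satisfy
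\[
s_i=x_i-\omega_{i-1},\qquad\text{where }\ \omega_0=\rho2^{J/2}z_J,\quad\omega_i=x_i+s_i-2^{-i}H,
\]
and $z_J$ is the output of oscillator $l$.
\end{itemize}
Each oscillator and each amplifier has at most $n_0$ pairs. We choose $n_1$ so that the total dimension is $n$. Then $n_1\ge n/2$. The matrix $M_0$ does not depend on $\nu_0$.

The homogeneous equations of the splitter imply
\begin{equation}\label{split}
x^Ts=\tfrac12\|x\|^2+\tfrac12(e^Tx)^2-ue^Tx\ge\tfrac12\|x\|^2-\tfrac12u^2,
\end{equation}
and those of an amplifier imply
\begin{equation}\label{amp}
x^Ts=\tfrac14\sum_{i=1}^R(\omega_i^2-\omega_{i-1}^2)=\tfrac14(\omega_R^2-\omega_0^2).
\end{equation}

\begin{lemma}\label{handicap}
$M_0$ is a $P_*(\kappa)$-matrix.
\end{lemma}
\begin{proof}
Let $s=M_0x$ and $P=P(x,s)$. The factors $\sigma_l$ cancel in the homogeneous equations. The source has nonnegative products, and $u^2$ is at most $\rho^2$ times their sum. Hence (\ref{split}) gives $\sum_ly_l^2\le2\rho^2P$.

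We add (\ref{split}), (\ref{c1}) and (\ref{amp}) over all parts and bound each $\omega_0^2$ by (\ref{c2}). By (\ref{rho}),
\[
x^Ts\ge-\tfrac12\rho^2P-K\Big(P+\sum_ly_l^2\Big)-\tfrac14K\Big(\rho^2P+\sum_ly_l^2\Big)\ge-5K\rho^2P\ge-4\kappa P .
\]
\end{proof}

For a given $u$, the splitter has the complementary solution
\begin{equation}\label{splitsol}
\hat x_1+\dots+\hat x_l=\max\{u-5\sigma_l,0\},\qquad\hat s_l=\max\{5\sigma_l-u,0\}.
\end{equation}
For a given $\omega_0$, an amplifier has the complementary solution in which $\hat x_i,\hat s_i$ are the positive and negative parts of $\hat\omega_{i-1}$, where
\begin{equation}\label{ampsol}
\hat\omega_0=\omega_0,\qquad\hat\omega_i=|\hat\omega_{i-1}|-2^{-i}H .
\end{equation}
We obtain a solution of the whole problem by setting the source to zero and then using (\ref{splitsol}), Lemma \ref{exact} with $(\tau,y)=(1,0)$, and (\ref{ampsol}). In this solution $\omega_0=2H$.

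By (\ref{size}) and (\ref{J}), all entries of $M_0$ have absolute value at most $n^{C_1}$, for an absolute constant $C_1$. Put $\eta=n^{-C_1-2}$ and $\nu_0=\eta^2n^{-6}$. Let $D$ be the diagonal matrix with entries $1$ on the source, $\nu_l/\sigma_l$ on the ports of oscillator $l$, and $\eta$ elsewhere. Note that $\nu_l/\sigma_l\le\eta$. Our LCP has the data
\[
M=DM_0D,\qquad q=Dq_0 .
\]
Its pairs $(x,s)$ correspond to the unscaled pairs $(Dx,D^{-1}s)$, which have the same products. By Lemma \ref{handicap}, $M$ is a $P_*(\kappa)$-matrix. We will use the following fact.
\begin{itemize}
\item[(F)] Consider (\ref{splitsol}) with $0\le u\le\rho\sqrt{n\Gamma\nu_0}$, the gate variables in Lemma \ref{exact}, and (\ref{ampsol}) with $|\omega_0|\le2H$. In the scaled problem, all these values are at most $1$.
\end{itemize}
Indeed, $\sigma_l\le n\sqrt{\nu_0}$ and $2H\le\rho\le\sqrt n$, so the unscaled values are at most $5n^2\sqrt{\nu_0}\le\eta$.

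Let $(x^*,s^*)$ be the scaled version of the solution above. It vanishes on the source and on the ports, so (F) gives (\ref{start}). In the source rows, $Me$ equals $1$ and $q$ equals $0$. Every other row of $M$ has $\ell_1$-norm at most $1/n$, and $s^*\le\eta^2e$. Since $q=s^*-Mx^*$, assumption (\ref{start2}) holds as well.

\subsection{Complexity analysis}
For $(x,s,\nu)\in\mathcal N(\Gamma)$ define the shifted point
\[
\tilde x=x-\nu(e-x^*),\qquad\tilde s=s-\nu(e-s^*).
\]
By (\ref{pert}), $\tilde s=M\tilde x+q$. So the unscaled version of $(\tilde x,\tilde s)$ satisfies the equations of all the parts. We evaluate $u$, $y_l$, $z_J$, $\omega_0$ and $\omega_R$ at this point. They are then \emph{affine functions of} $(x,s,\nu)$.

\begin{lemma}\label{track}
Let $(x,s,\nu)\in\mathcal N(\Gamma)$ with $\nu_l\le\nu\le2\nu_l$, where $1\le l\le L$, and put $\tau=1-\nu/\nu_l$. Then amplifier $l$ has the following properties.
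\begin{itemize}
\item[\rm(i)] If $\tau\in\mathcal T$, then $|\omega_0-2H\Lambda^Jt_J|\le H$.
\item[\rm(ii)] If $\omega_0=(i2^{1-R}-1)H$ with $i\in\{0,1,\dots,2^R\}$, then $(-1)^i\omega_R>0$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\hat x_i,\hat s_i\in[0,1]$ and $\hat x_i\hat s_i=0$, then (\ref{elem}) gives
\begin{equation}\label{err}
(\tilde x_i-\hat x_i)(\tilde s_i-\hat s_i)\le x_is_i+(\hat x_i+\nu)(\hat s_i+\nu)\le3\Gamma\nu\le6\Gamma\sigma_l^2/\Theta .
\end{equation}
We compare each part with its complementary solution for the same input. By (F), inequality (\ref{err}) applies to the pairs of the splitter, the gates and the amplifier.

\emph{Source.} Here $r^0_i=0$, so $x_i=s_i\in[\sqrt{\nu/\Gamma},\sqrt{\Gamma\nu}]$ and $\tilde x_i=x_i-\nu\ge\frac12\sqrt{\nu_l/\Gamma}$. Hence
\[
10\sigma_l=\rho\sqrt{n\nu_l/(8\Gamma)}\le u\le\rho\sqrt{n\Gamma\nu_0}.
\]

\emph{Splitter.} Since $u\ge10\sigma_l$, the solution (\ref{splitsol}) has $\hat x_l\ge5\sigma_l$. The difference between the shifted point and this solution satisfies the homogeneous equations with $u=0$. By (\ref{split}) and (\ref{err}),
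$(y_l-\hat x_l)^2\le12L\Gamma\sigma_l^2/\Theta\le\sigma_l^2$. So oscillator $l$ has input $y=y_l/\sigma_l\ge4$.

\emph{Oscillator.} At a port $i$ we have $\tilde s_i=s_i-\nu$, and the choice of $D$ gives $\tilde s_i/\nu_l=V_0-1$. Therefore $s_i/\nu_l=V_0-\tau$. Thus, if we replace $\tilde s_i$ by $s_i$ at the ports, we obtain a solution of the oscillator equations with parameter $\tau$. This is how the residual drives the oscillator.

Let $\tau\in\mathcal T$, and subtract the solution of Lemma \ref{exact} for the same $(\tau,y)$. The difference satisfies the homogeneous equations with input zero. At a port its product is $(\tilde x_i-\hat x_i)s_i\le x_is_i$, so the final bound in (\ref{err}) holds there too. After division by $\sigma_l$, the difference therefore has $P\le\pi_0$. By (\ref{c2}) and (\ref{J}), $|z_J-t_J|\le\frac12\Lambda^{-J}$. Since $\omega_0=2H\Lambda^Jz_J$, this proves (i).

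\emph{Amplifier.} At the value of $\omega_0$ in (ii), recursion (\ref{ampsol}) gives $\hat\omega_R=(-1)^i2^{-R}H$. Applying (\ref{amp}) and (\ref{err}) to the difference gives $|\omega_R-\hat\omega_R|\le2\sqrt{\pi_0}$. By (\ref{J}) and $K>16$,
\[
2^{-R}H\ge\tfrac142^{J/2}\Lambda^{-J}\ge\tfrac12\sqrt{K\pi_0}>2\sqrt{\pi_0}.
\]
This proves (ii).
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $C\le\kappa\le n$ and $\exp(-n/\log^4n)\le\varepsilon\le n^{-C}$. Then there is a $P_*(\kappa)$-LCP of dimension $n$, satisfying $(\ref{start})$ and $(\ref{start2})$ with $\xi=1$, on which every $(\log n)$-path to an $\varepsilon$-solution has at least
\[
\frac{\kappa^{3/2}\,n^{1-C\kappa^{-1/8}}}{\log^{40}n}\,\log\frac1\varepsilon
\]
segments. In particular, Algorithm 1 with any neighborhood parameter up to $\frac13\log n$ needs at least this many iterations, for all choices of $p_v$ and $\theta$.
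\end{theorem}
\begin{proof}
Take $C$ so large that $\varepsilon\le\nu_0^2$. Use the problem of Section 4.5 with $L=\lfloor\log_4(\nu_0/\varepsilon)\rfloor$. Then $\frac14\log(1/\varepsilon)\le L\le n/\log^4n$. An $\varepsilon$-solution in $\mathcal N(\Gamma)$ has $\nu\le\Gamma\varepsilon/n\le\nu_L$. So the path crosses every range $[\nu_l,2\nu_l]$.

Fix $l$ and one of the $2^{J-1}$ intervals of $\mathcal T$ in $[-1,0)$. The path has a subarc on which $\tau=1-\nu/\nu_l$ stays in this interval and moves from one endpoint to the other. These $L2^{J-1}$ subarcs are disjoint, because their ranges of $\nu$ are disjoint.

By Lemma \ref{track}(i), $\omega_0\le-H$ at one end of the subarc and $\omega_0\ge H$ at the other. By continuity, $\omega_0$ takes the $2^R+1$ values of Lemma \ref{track}(ii) in order. At the corresponding points $\omega_R$ alternates in sign. An affine function cannot change sign twice on one segment. Hence the subarc has at least $2^{R-1}$ vertices in its interior.

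By (\ref{J}), the number of segments is at least
\[
L2^{J-1}2^{R-1}\ge\frac{\rho^3n^{1-8\gamma}}{16\log^{14}n}\log\frac1\varepsilon .
\]
Finally, $\rho^3\ge\kappa^{3/2}/\log^{23}n$ and $n^{-8\gamma}\ge\exp(-8)\,n^{-8(2C_0/\kappa)^{1/8}}$. This gives the stated bound when $C$ is large enough. The last assertion follows from Lemma \ref{seg}.
\end{proof}

\section{Conclusions}
By Theorem \ref{main}, no method that follows the infeasible central path of sufficient LCPs has an iteration bound $f(\kappa)\,n^{1-\delta}\log(n/\varepsilon)$, for any function $f$ and any $\delta>0$. So the exponent of $n$ in the known bounds is optimal, and no AET can lower it. For $\log^8n\le\kappa\le n$, Theorem \ref{main} and Proposition \ref{upper} agree in $n$, $\kappa$ and $\varepsilon$ up to a power of $\log n$.

The lower bound is asymptotic, and we have not optimized its constants. It concerns methods that keep every product $x_is_i$ within a factor $\log n$ of $\nu\xi^2$. It does not cover one-sided wide neighborhoods, or reformulations with a feasible starting point, to which the $O(\sqrt n)$ bounds apply. Proposition \ref{upper} counts segments and does not give an algorithm that finds them. We do not know whether the exponent of $n$ is strictly below $1$ for every fixed $\kappa$.

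\begin{thebibliography}{99}
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140--178.
\bibitem{Darvay} Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003) 51--92.
\bibitem{Takacs} Zs. Darvay and P.-R. Tak\'acs, New method for determining search directions for interior-point algorithms in linear optimization, Optim. Lett. 12 (2018) 1099--1116.
\bibitem{Deza} A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1--14.
\bibitem{Gu} G. Gu and C. Roos, Counterexample to a conjecture on an infeasible interior-point method, SIAM J. Optim. 20 (2010) 1862--1867.
\bibitem{Kheirfam} B. Kheirfam, A new search direction for full-Newton step infeasible interior-point method in linear optimization, arXiv preprint, February 2021.
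\bibitem{KMNY} M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.
\bibitem{MVV} H. Ma, L. A. V\'egh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
\bibitem{Mizuno} S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, Math. Program. 67 (1994) 109--119.
\bibitem{Murty} K. G. Murty, Computational complexity of complementary pivot methods, Math. Program. Study 7 (1978) 61--73.
\bibitem{Potra} F. A. Potra and R. Sheng, A large-step infeasible-interior-point method for the $P_*$-matrix LCP, SIAM J. Optim. 7 (1997) 318--335.
\bibitem{Roos} C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, SIAM J. Optim. 16 (2006) 1110--1136.
\bibitem{Todd} M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233--252.
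\bibitem{Unified} Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, arXiv:2612.43763.
\bibitem{Zhang} Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, SIAM J. Optim. 4 (1994) 208--227.
\end{thebibliography}

\end{document}
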